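\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\adv}{\mathrm{adv}}
\newcommand{\ben}{\mathrm{ben}}
\newcommand{\al}{\mathrm{al}}
\newcommand{\rob}{\mathrm{rob}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sM}{\mathsf{M}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\flip}{flip}
\DeclareMathOperator{\Var}{Var}

\title{Robust Contrastive Learning Needs a Global View:\\ From Inconsistency to Repair}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
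Adversarial contrastive learning rests on the premise that an encoder minimizing an adversarial InfoNCE loss supports robust downstream classifiers. We show that this premise can fail completely, even with infinite data, unrestricted encoders and exact optimization. For the loss that attacks the positive example, and for every choice of hyperparameters, we give a distribution on which one encoder solves all halfspace tasks with robust error near zero. Yet \emph{every} global minimizer has robust accuracy at most slightly above chance, on \emph{every} task and under \emph{every} head. Adding the global divergence proposed by Tran et al., with a single-layer discriminator, makes all near-minimizers robustly accurate on the same distribution. This follows from a distribution-free transfer bound in terms of the excess contrastive loss and the divergence. Stronger local attacks are no substitute. Attacking the anchor and the negatives still fails for norm-bounded linear probes, and no mini-batch statistic detects non-robustness in general unless the batch size is linear in the feature dimension.
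\end{abstract}

\section{Introduction}

Contrastive learning (CL) trains an encoder to give similar features to a positive pair and dissimilar features to independent examples. A classifier, called the head, is then fitted on the frozen features. Adversarial CL perturbs the examples during the first phase, so that the classifier of the second phase may inherit robustness \cite{kim,ho,jiang}.

Existing theory bounds downstream robust losses by quantities from the first phase \cite{zou,nern,tran}. Such bounds leave open whether the encoder that the objective selects is robust whenever a robust and accurate encoder exists. Tran et al.\ \cite{tran} asked which components of pre-training produce robustness. They proposed adding a \emph{global divergence} between the distributions of benign and adversarial features, and reported modest gains from it. It has remained unclear whether this term does anything that the adversarial InfoNCE loss cannot.

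We prove that it can make the difference between chance-level and near-perfect robust accuracy. The pre-training attack chooses a separate direction for each example and is rewarded for moving the feature far. A downstream attack only needs a short move in one direction shared by all examples. A long harmless move can therefore hide a harmful one from the loss. A linear discriminator is shared by all examples, so it detects the harmful move.

Our contributions are as follows.
\begin{itemize}
\item \textbf{Inconsistency and repair.} For data concentrated on great circles of a sphere, we determine all global minimizers of the adversarial InfoNCE loss of \cite{tran}, with arbitrary benign and alignment terms added. No head on any minimizer is appreciably more robust than a constant prediction. With the global divergence, every near-minimizer is robustly accurate under a head fitted on clean data (Theorem~\ref{thm:main}).
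\item \textbf{A guarantee on every distribution.} A single-layer discriminator controls the robust error of all linear heads, with no joint-error term (Theorem~\ref{thm:heads}). Combined with the excess contrastive loss, this gives a transfer bound and a finite-sample guarantee (Theorem~\ref{thm:transfer}, Corollary~\ref{cor:erm}).
\item \textbf{Limits of local objectives.} For norm-bounded linear probes, the failure extends to near-minimizers, to every $\ell_p$ norm, and to attacks on any part of a batch of any size (Theorem~\ref{thm:variants}). In feature dimension $d$, a robust and a non-robust encoder can agree up to $e^{-\Omega(d)}$ on exponentially many statistics of batches of size $\Omega(d)$ (Theorem~\ref{thm:local}).
\end{itemize}

\section{Related work}
\subsection{Self-Supervised Learning}

\textbf{Theory of CL.} The latent class model and the mean classifier come from \cite{saunshi19}. Population minimizers of benign contrastive losses are described in \cite{wangisola,zimmermann,haochen}, and consistency for retrieval is proved in \cite{li}. Like \cite{zimmermann}, we place the latent variable on a sphere. Like \cite{awasthi}, we use convexity of the loss in the Gram matrix. It is known that \emph{some} minimizers of benign losses are poor downstream \cite{robinson,saunshi22}. In our example all minimizers have perfect clean accuracy on halfspace tasks, and none is robust.

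\textbf{Theory of robust CL.} Zou and Liu \cite{zou} bound the robust risk, averaged over tasks formed from a few random latent classes, by an adversarial contrastive risk. Our tasks partition all the latent classes, as semantic labels do in instance discrimination, so the results are compatible. Nern et al.\ \cite{nern} bound the robustness gap by the norm of the head times the mean worst-case feature displacement. That displacement is essentially the same for the robust and non-robust encoders of Theorem~\ref{thm:main}. The closest negative observation is due to Xing et al.\ \cite{xing}: in a sparse coding model, feature purification matters for attacks on dissimilar pairs but hardly for attacks on similar pairs. We know of no earlier proof that all unrestricted minimizers of an adversarial contrastive loss are non-robust.

\subsection{Distribution Matching and Lower Bounds}

Discriminators between benign and adversarial features were used in supervised learning by \cite{bashivan}. The bounds of \cite{bashivan,dart} follow domain adaptation theory \cite{bendavid} and contain an ideal joint error that depends on labels. Ours do not.

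Our constructions borrow several ideas: concentration on the sphere \cite{gilmer}, attacks in off-manifold directions \cite{khoury}, competition between robust and non-robust cues \cite{tsipras}, and hidden triggers \cite{goldwasser}. Theorem~\ref{thm:local} uses the standard second-moment argument for statistical queries. See \cite{feldman} for queries on tuples and \cite{bubeck} for an earlier application to robustness.

\section{Problem Formulation and Notions}

A latent class $c$ is drawn from a prior, which may be continuous. Given $c$, the anchor $x$ and the positive $x^+$ are independent draws from a law $p_c$ on $\R^n$. The negatives $x_1^-,\dots,x_K^-$ are independent copies of $x$. An \emph{encoder} is a Borel map $f:\R^n\to S^{d-1}$. We write $B(x)$ for the closed ball of radius $\epsilon$ about $x$ in the attack norm. Suprema over $B(x)$ are universally measurable, so the expectations below are defined.

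For $\tau,\beta>0$, put
\[
\ell(r_0;r_1,\dots,r_K)=\log\Big(1+\frac{\beta}{K}\sum_{j=1}^K e^{(r_j-r_0)/\tau}\Big).
\]
With $r_j=f(x)\cdot f(x_j^-)$, the benign and adversarial InfoNCE losses of \cite{tran} are
\[
\cL_\ben(f)=\E\,\ell\big(f(x)\cdot f(x^+);r_{1:K}\big),\qquad
\cL_\adv(f)=\E\sup_{x'\in B(x^+)}\ell\big(f(x)\cdot f(x');r_{1:K}\big).
\]
We also allow the alignment penalty $\cL_\al(f)=\E\sup_{x'\in B(x)}\|f(x')-f(x)\|^2$, of the kind used in \cite{deacl}. The \emph{local objective} and its excess are
\[
\cL=\cL_\adv+\lambda_\ben\cL_\ben+\lambda_\al\cL_\al,\qquad \cE(f)=\cL(f)-\inf\cL,
\]
where $\lambda_\ben,\lambda_\al\ge0$ and the infimum is over encoders of all dimensions. Unless stated otherwise, $C$ and $C_0$ denote positive constants that depend only on $\tau,\beta,K,\lambda_\ben,\lambda_\al$. The value of $C$ may change between occurrences.

Let $\psi(r)=\log\frac{2}{1+e^{-r}}$. The \emph{global divergence} is
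\begin{equation}\label{eq:J}
J(f)=\sup_{w\in\R^d,\ t\in\R}\ \frac12\,\E\Big[\sup_{x'\in B(x)}\psi\big(w\cdot f(x')+t\big)+\psi\big(-w\cdot f(x)-t\big)\Big]\ \ge0 .
\end{equation}
This is the variational Jensen--Shannon divergence between adversarial and benign features, maximized over attacks, for the single-layer discriminator used in the experiments of \cite{tran}. Here $J$ has its own attack, whereas their algorithm shares one attack between the two terms.

A \emph{task} is a label $y$ with finitely many values, jointly distributed with $x$. A \emph{head} is a Borel map $h$ from features to labels. Its \emph{robust error} is $\Pb(\exists x'\in B(x):h(f(x'))\ne y)$, and its robust accuracy is one minus this. A task is \emph{balanced} if $y\in\{\pm1\}$ and $\E y=0$. Its \emph{mean classifier} is the sign of the score
\[
m_{f,y}(\cdot)=\E[y f(x)]\cdot f(\cdot),
\]
which is computed from clean data alone.

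\section{Proposed Framework}
\subsection{Theory Development}

All proofs are in the Appendix. We begin with the distribution for the main result.

\textbf{The circle model.} The latent class $s$ is uniform on $S^{k-1}$. With probability $1-\eta$, let $V$ be a uniformly random two-dimensional subspace containing $s$, and call the example \emph{regular}. Otherwise, let $V$ be uniformly random and independent of $s$. The input is
\[
x=(s,\ P_V/\eta)\in\R^k\times\R^{k\times k},
\]
where $P_V$ is the orthogonal projection onto $V$. Attacks are Euclidean, with radius $\epsilon=\sin\theta$. Thus each example carries a context $V$ that is hard to perturb, and most examples lie on the great circle of their context. The \emph{halfspace tasks} are $y_u=\sign(u\cdot s)$ for unit vectors $u$.

\begin{theorem}\label{thm:main}
Fix $\tau,\beta>0$, $K\ge1$ and $\lambda_\ben,\lambda_\al\ge0$. Consider the circle model with $0<\theta\le1/C_0$, $k\theta^2\ge C_0$ and $0<\eta\le1/k$, and encoders of any fixed dimension $d\ge k$.

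i) There is an encoder $f_\rob$ on which every halfspace task has a linear head with robust error at most $C\theta$.

ii) The objective $\cL$ attains its minimum. Every minimizer satisfies $f(x)=Os$ almost surely for a linear isometry $O$, and so has zero clean error on all halfspace tasks. For every minimizer, every task $y$ and every head, the robust accuracy is at most
\[
\max_j\Pb(y=j)+2e^{-k\theta^2/4}.
\]

iii) Let $k\eta\le\lambda\le1$, and let $f$ minimize $\cL+\lambda J$ to within $\lambda\theta^2$. The robust error of the mean classifier for $y_u$ is at most
\[
C\big(\sqrt\theta+(\lambda k\theta^2)^{1/3}\big)\ \text{ on average over uniform }u,
\qquad
C\big(\sqrt\theta+(\lambda k^2\theta^2)^{1/3}\big)\ \text{ for every }u.
\]
\end{theorem}

\begin{remark}
Given $\delta>0$, fix $k\theta^2$ to be a large constant. Then take $k$ large, $\lambda$ small and $\eta=\lambda/k$. On every halfspace task, the robust error is at least $\frac12-\delta$ without the global term and at most $\delta$ with it. The lower bound includes nonlinear and adversarially trained heads. For the averaged guarantee, $\lambda$ need not depend on $k$.

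The mechanism is as follows. A move along the circle is harmless to any fixed halfspace, but it already costs an angle $\theta$ in the loss. Sensitivity in the other $k-2$ directions is therefore free, and the irregular examples reward it. The encoder $f_\rob$ has excess loss only $O(\eta)$. So $\cL$ is nearly indifferent between the two kinds of encoder, and it resolves the choice in the wrong direction.
\end{remark}

Part iii) follows from two bounds that hold for all distributions and all attack norms. Let
\[
\flip(f)=\sup_H\Pb\big(f(x)\notin H,\ f(B(x))\cap H\ne\emptyset\big),
\]
where $H$ ranges over open affine halfspaces.

\begin{theorem}\label{thm:heads}
Let $f$ be an encoder, let $W\in\R^{M\times d}$, and let $v>0$ satisfy $v^2\ge\E\|W(f(x)-\E f(x))\|^2$. Then
\begin{equation}\label{eq:sens}
\E\min\Big\{1,\ \frac1v\sup_{x'\in B(x)}\|W(f(x')-f(x))\|\Big\}\le12\sqrt{J(f)} .
\end{equation}
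Consequently, for every $M$-class task and every $\gamma\in(0,1]$, the linear head $W$ has robust error at most
\[
\Pb\Big((Wf(x))_y-\max_{j\ne y}(Wf(x))_j\le\sqrt2\,\gamma v\Big)+\frac{12\sqrt{J(f)}}{\gamma}.
\]
Conversely, $J(f)\le(\log2)\flip(f)$.
\end{theorem}

\begin{remark}
A small $J$ protects every linear head that has a margin relative to its own spread. A large $J$ implies that some linear head is non-robust. Two aspects of \eqref{eq:J} matter for such a statement.

The first is the supremum over attacks. Take two equally likely classes, each a single point, within distance $\epsilon$ of each other and with opposite features. Let the attack pick whichever point has the larger loss. Against a correct head it swaps the points, so the divergence is zero. The clean loss can be arbitrarily small, but every head errs under this attack with probability at least $\frac12$. Hence the fixed-attack bound \cite[Theorem~4.1]{tran} does not hold as stated.

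The second is the restriction on the discriminator. Let $f$ be continuous. For each coordinate $i$, choose a countable dense set $D_i$ containing no atom of $f_i(x)$. The set $\{z:z_i\in D_i\text{ for some }i\}$ is null for benign features. By the intermediate value theorem, an attack reaches it from every ball on which $f$ is not constant. So the unrestricted worst-case $\chi^2$-divergence in \cite[Theorem~4.2]{tran} is infinite unless $f$ is constant on almost every ball.
\end{remark}

We next connect the two phases.

\begin{theorem}\label{thm:transfer}
Let $f,f_0$ be encoders. For a balanced task $y$, put $e(y)^2=\E(m_{f,y}(x)-m_{f_0,y}(x))^2$. For any pairwise uncorrelated balanced tasks $y_1,\dots,y_q$,
\begin{equation}\label{eq:bessel}
\sum_{i=1}^q e(y_i)^2\le C\big(\cE(f)+\cE(f_0)\big).
\end{equation}
If $y$ is balanced, $v=(\E\,m_{f_0,y}(x)^2)^{1/2}>0$ and $\gamma\in(0,1]$, then the mean classifier on $f$ has robust error at most
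\begin{equation}\label{eq:transfer}
\Pb\big(y\,m_{f_0,y}(x)\le2\gamma v\big)+\frac{e(y)^2}{\gamma^2v^2}+\frac{24\sqrt{J(f)}}{\gamma}.
\end{equation}
\end{theorem}

\begin{remark}
The first term of \eqref{eq:transfer} is a \emph{clean} margin error of the reference encoder $f_0$, which need not be robust. Any task that an optimal contrastive encoder solves with a margin is thus solved robustly by every encoder whose excess loss and divergence are small enough. Theorem~\ref{thm:main} ii) shows that the last term cannot be dropped.
\end{remark}

One may hope to avoid the global term by also attacking the anchor and the negatives. For a set $I$ of positions in $(x,x^+,x^-_{1:K})$, let $\cL_I$ be the expected InfoNCE loss when the examples in $I$ are perturbed jointly to maximize it. Put
\[
\cL'=\sum_I\lambda_I\cL_I+\lambda_\al\cL_\al,\qquad \lambda_I\ge0,\quad\sum_I\lambda_I=1 .
\]

\begin{theorem}\label{thm:variants}
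Let $p\in[1,\infty]$, $k\ge3$ and $\eta\in(0,\frac12)$. There is a distribution with latent class $s$ uniform on $\{\pm1\}^k$ for which the following hold under $\ell_p$ attacks.

i) Some encoder has $J=0$ and, for each task $y=s_i$, a linear head of norm at most $\sqrt k\log(1/\eta)$ whose robust logistic loss is the binary entropy of $\eta$.

ii) If $d\ge k$ and $f$ minimizes $\cL'$ to within $1/k$, then for every $A>0$,
\[
\frac1k\sum_{i=1}^k\ \inf_{\|w\|\le A,\ t\in\R}\ \E\sup_{x'\in B(x)}\log\Big(1+e^{-s_i(w\cdot f(x')+t)}\Big)\ \ge\ \log2-\frac{CA}{k\sqrt\eta},
\]
where $C$ depends only on $\tau,\beta,\lambda_\al,p$. In particular, $C$ does not depend on $K$.
\end{theorem}

\begin{remark}
For fixed $\eta$, heads of norm $O(\sqrt k)$ succeed on a suitable encoder. On any near-minimizer, heads of norm $o(k)$ do asymptotically no better than guessing on most tasks.
\end{remark}

Finally, we allow arbitrary losses. The \emph{view} of $x$ under $f$ is the function $\xi\mapsto f(x+\xi)$ on the $\epsilon$-ball. A \emph{$b$-local statistic} $\Psi(f)$ is defined by drawing classes $c_1,\dots,c_b$ from a fixed joint law, drawing $x_i\sim p_{c_i}$ independently, and taking the expectation of a $[-1,1]$-valued function of the classes and the $b$ views. After scaling, this covers every bounded loss on the features of a batch, under exact or approximate attacks computed from the views.

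\begin{theorem}\label{thm:local}
For every $\delta\in(0,\frac14)$ there is $\alpha>0$ such that the following holds for all large $d$ and every $\ell_p$ attack. There are a distribution with latent class $s$ uniform on $S^{d-1}$ and encoders $f_0,f_1,\dots,f_L$, all equal to $s$ on clean inputs, such that:

i) $\flip(f_0)\le\delta$ and $J(f_0)\le\delta$, and every halfspace task has a linear head on $f_0$ with robust error at most $\delta$.

ii) For each $j\ge1$, $J(f_j)\ge48^{-2}$, and on some halfspace task every head on $f_j$ has robust error at least $(1-\delta)/2$.

iii) For any family of at most $e^{\alpha d}$ statistics that are $b$-local with $b\le\alpha d$, there is $j\ge1$ such that $|\Psi(f_j)-\Psi(f_0)|\le e^{-\alpha d}$ for every $\Psi$ in the family.
\end{theorem}

\begin{remark}
Part iii) applies to a batch loss maximized over $e^{\alpha d}$ bounded discriminators. To separate robust from non-robust encoders in general, an objective of this form needs either $\Omega(d)$ examples in a batch or $\Omega(d)$ bits of state shared across batches. The divergence $J$ separates the encoders above, for small $\delta$, using one example at a time and $d+1$ shared parameters.
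\end{remark}

\subsection{Practical Method}

The transfer bound also holds with finite samples and bounded discriminators. Let $J_A$ be \eqref{eq:J} restricted to $\|w\|\le A$ and $|t|\le A$. Let $\mathcal F=\{f_\vartheta:\vartheta\in\R^T,\ \|\vartheta\|\le1\}$, where $\vartheta\mapsto f_\vartheta(x)$ is $L_0$-Lipschitz for every $x$ and $L_0\ge1$. For $\lambda>0$, let $\hat f$ minimize over $\mathcal F$ the empirical version of $\cL+\lambda J_A$ on $N$ independent tuples $(x,x^+,x^-_{1:K})$.

\begin{corollary}\label{cor:erm}
Put
\[
\Gamma=\inf_{f\in\mathcal F}\big(\cE(f)+\lambda J_A(f)\big)+C(1+\lambda A)\sqrt{\frac{(T+d)\log(2L_0N)+\log(1/\delta)}{N}} .
\]
With probability at least $1-\delta$, simultaneously for all $f_0,y,\gamma$ as in Theorem~\ref{thm:transfer} with $v\ge1/A$, the mean classifier on $\hat f$ has robust error at most
\[
\Pb\big(y\,m_{f_0,y}(x)\le2\gamma v\big)+\frac{C(\Gamma+\cE(f_0))}{\gamma^2v^2}+\frac{24}{\gamma}\sqrt{\frac{\Gamma}{\lambda}} .
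\]
\end{corollary}

\section{Conclusion}

Exact minimization of the adversarial InfoNCE loss can produce features on which nothing is robustly classifiable, although robust and accurate features exist. A single-layer global divergence removes this failure, controls all linear heads on every distribution, and cannot be imitated by statistics of small batches. Our exact description of minimizers concerns Euclidean attacks on the positive example. For attacks on the whole batch we prove failure only for norm-bounded linear probes, and we do not prove a matching repair. We make no claim about optimization dynamics or about how often these failures occur on natural data.

\appendix
\section{Standard Facts}

The function $\psi(r)=r/2-\log\cosh(r/2)$ is increasing and $1$-Lipschitz, and $\psi(r)\ge r/2-r^2/8$. Let $s$ have the uniform law $\mu$ on $S^{k-1}$, with $k\ge4$, and let $u$ be a unit vector.

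\begin{itemize}
\item[(F1)] For all $t\in\R$ and $r\ge0$, we have $\Pb(\sqrt k\,|u\cdot s-t|\le r)\le r$ and $\Pb(|u\cdot s|>r)\le2e^{-kr^2/2}$. Also $\E|u\cdot s|\ge1/(2\sqrt k)$ and $\E(u\cdot s)^4\le3/k^2$.
\item[(F2)] (L\'evy's inequality \cite{milman}.) If $\mu(D)\ge\frac12$, the points at angular distance at least $\theta$ from $D$ have measure at most $e^{-k\theta^2/4}$.
\item[(F3)] (Funk--Hecke and Laplace formulas \cite{atkinson}.) Averaging over the points at angle $\varphi$ multiplies spherical harmonics of degree $l$ by $\E(\cos\varphi+iU\sin\varphi)^l$, where $U$ is a coordinate of a uniform point of $S^{k-2}$. For $l\ge2$, this has modulus at most
\[
\E(\cos^2\varphi+U^2\sin^2\varphi)=1-\tfrac{k-2}{k-1}\sin^2\varphi .
\]
\item[(F4)] (Khintchine's inequality \cite{szarek}.) For uniform random signs $\sigma$ and a unit vector $z$, $\E|\sigma\cdot z|\ge1/\sqrt2$.
\end{itemize}

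\section{Proof of Theorem~\ref{thm:heads}}

Let $\bar\rho$ be the left side of \eqref{eq:sens}, and put $\alpha=\bar\rho/(4\sqrt2)$. For uniform $\sigma\in\{\pm1\}^M$, use the discriminator
\[
g_\sigma(z)=\frac\alpha v\,\sigma\cdot W\big(z-\E f(x)\big).
\]
Write $g=g_\sigma(f(x))$, so that $\E_{\sigma,x}\,g^2\le\alpha^2$.

Fix $x$ and $x'\in B(x)$. Write $W(f(x')-f(x))/v=\rho z$ with $\rho\ge0$ and $\|z\|=1$, and put $\Delta=\alpha\min(\rho,1)(\sigma\cdot z)_+$. The attack may choose either $x$ or $x'$, so it reaches a score of at least $g+\Delta$. The bracket in \eqref{eq:J} is therefore at least
\[
\psi(g+\Delta)+\psi(-g)\ge\frac\Delta2-\frac{3g^2+2\Delta^2}{8}.
\]
By (F4) and symmetry, $\E_\sigma\Delta\ge\alpha\min(\rho,1)/(2\sqrt2)$ and $\E_\sigma\Delta^2\le\alpha^2/2$. Average over $\sigma$, take the supremum over $x'$, and then average over $x$. This gives
\[
2J(f)\ge\frac{\alpha\bar\rho}{4\sqrt2}-\frac{\alpha^2}{2}=\frac{\bar\rho^2}{64},
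\]
which proves \eqref{eq:sens}. A displacement of $Wf(x)$ of norm less than $\gamma v$ changes any difference of two coordinates by less than $\sqrt2\gamma v$. Markov's inequality now gives the bound on the robust error.

For the converse, fix $(w,t)$. Let $P$ be the logistic function of $w\cdot f(x)+t$, and let $P'$ be its supremum over $B(x)$. Put $Q(r)=\Pb(P>r)$ and $Q'(r)=\Pb(P'>r)$, so that $Q'(r)-Q(r)\le\flip(f)$. The expectation in \eqref{eq:J} is $\E[\log(2P')+\log(2(1-P))]$, which equals
\[
\int_{1/2}^1\Big(\frac{Q'(r)}{r}-\frac{Q(r)}{1-r}\Big)dr+\int_0^{1/2}\Big(\frac{1-Q(r)}{1-r}-\frac{1-Q'(r)}{r}\Big)dr .
\]
The integrands are at most $\flip(f)/r$ and $\flip(f)/(1-r)$ respectively. The total is at most $2(\log2)\flip(f)$. \qed

\section{Proofs of Theorem~\ref{thm:transfer} and Corollary~\ref{cor:erm}}

\textbf{Theorem~\ref{thm:transfer}.} Put $D(x,x^-)=f(x)\cdot f(x^-)-f_0(x)\cdot f_0(x^-)$. The encoder $\bar f=(f,f_0)/\sqrt2$ has similarities equal to the average of those of $f$ and $f_0$. Hence $\cL_\ben(\bar f)$ and $\cL_\al(\bar f)$ are at most the corresponding averages.

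The integrand of $\cL_\adv(f)$ is $\phi(z)$, where
\[
\phi(z)=\log\Big(1+\frac\beta K\sum_je^{z_j/\tau}\Big),\qquad z_j=f(x)\cdot f(x_j^-)-\inf_{x'\in B(x^+)}f(x)\cdot f(x').
\]
Define $z^0$ and $\bar z$ in the same way from $f_0$ and $\bar f$. Then $\bar z\le(z+z^0)/2$ coordinatewise. The function $\phi$ is increasing and has a positive definite Hessian, so it is strongly convex on $[-2,2]^K$. Therefore
\[
0\le\cE(\bar f)\le\tfrac12\big(\cE(f)+\cE(f_0)\big)-C^{-1}\E(z_1-z_1^0)^2 .
\]
Now $z_1-z_1^0$ is $D(x,x_1^-)$ minus a function of $(x,x^+)$. It follows that
\[
\E_x\Var_{x^-}D(x,x^-)\le C\big(\cE(f)+\cE(f_0)\big).
\]
For an independent copy $(x^-,y^-)$ of $(x,y)$, we have $m_{f,y}(x)-m_{f_0,y}(x)=\E[y^-D(x,x^-)\mid x]$. The labels $y_i^-$ are orthonormal and centered, so Bessel's inequality for each $x$ gives \eqref{eq:bessel}.

If $e(y)>v$, then \eqref{eq:transfer} is trivial. Otherwise $\E\,m_{f,y}(x)^2\le(2v)^2$. Apply \eqref{eq:sens} with $W=\E[yf(x)]^\top$ and with $2v$ in place of $v$. It gives
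\[
\Pb\Big(\sup_{x'\in B(x)}|m_{f,y}(x')-m_{f,y}(x)|\ge\gamma v\Big)\le\frac{24\sqrt{J(f)}}{\gamma}.
\]
Also $|m_{f,y}(x)-m_{f_0,y}(x)|\ge\gamma v$ with probability at most $e(y)^2/(\gamma v)^2$. Outside these two events, $y\,m_{f_0,y}(x)>2\gamma v$ implies $y\,m_{f,y}>0$ on all of $B(x)$. \qed

\medskip\noindent
\textbf{Corollary~\ref{cor:erm}.} The discriminators just used have weight and bias of size at most $1/(2v)$. So \eqref{eq:transfer} holds with $J_A$ in place of $J$ when $v\ge1/A$.

The integrand of $\cL$ is bounded by $C$ and is $CL_0$-Lipschitz in $\vartheta$. The integrand of $J_A$ is bounded by $2A$, is $AL_0$-Lipschitz in $\vartheta$, and is $1$-Lipschitz in each of $w$ and $t$. Apply Hoeffding's inequality on a net of mesh $1/(L_0N)$ in $\vartheta$ and $A/N$ in $(w,t)$. With probability at least $1-\delta$, the empirical and population objectives then differ uniformly by at most half of the second term of $\Gamma$. On this event $\cE(\hat f)+\lambda J_A(\hat f)\le\Gamma$. Both summands are nonnegative, and Theorem~\ref{thm:transfer} applies. \qed

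\section{Proof of Theorem~\ref{thm:main}}

The constant $C_0$ is chosen last. Taking it large makes $\theta$ small and makes both $k$ and $k\theta^2$ large. Encoders with values in $\R^k$ are padded with zeros.

\subsection{Part ii)}

Let $\nu=(1-\eta)\nu_0+\eta\nu_1$ be the law of $\omega=(s,V)$, where $\nu_0$ is the regular component and $\nu_1$ is the product law. These two components are mutually singular. Put $\kappa=\cos\theta$. For an encoder $f$ of any dimension, define
\[
F(\omega)=f(s,P_V/\eta),\qquad \tilde F(\omega)=f(\kappa s,P_V/\eta).
\]
Inner products and norms of functions are taken in $L^2(\nu)$, and operators act coordinatewise. In particular $\|F\|=\|\tilde F\|=1$. Our candidate minimizer is $f^*(z,Q)=z/\|z\|$, defined arbitrarily at $z=0$.

\textbf{Step 1: an optimal attack on $f^*$.} Define a Markov step $(s,V)\mapsto(s',V)$ as follows. If $s\in V$, rotate $s$ within $V$ by $\pm\theta$, with a uniform sign. Otherwise, choose $s'$ uniformly among the points at angle $\theta$ from $s$. The step is reversible for both $\nu_0$ and $\nu_1$, so its operator $\sT$ is a self-adjoint contraction. In both cases $\E[s'\mid\omega]=\kappa s$.

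For any unit vector $s'$ with $s\cdot s'\ge\kappa$,
\begin{equation}\label{eq:cap}
\|s-\kappa s'\|^2\le1-\kappa^2=\epsilon^2 .
\end{equation}
So moving to $(\kappa s',P_V/\eta)$ is an admissible randomized attack. Every vector within distance $\sin\theta$ of $s$ makes an angle at most $\theta$ with $s$. Hence, for $f^*$, this attack attains the suprema in both $\cL_\adv$ and $\cL_\al$.

\textbf{Step 2: linearization.} Let $R_j=s\cdot s_j^-$ be the negative similarities of $f^*$. By rotation invariance, they are i.i.d.\ and independent of the anchor, the positive and the attack. For $r_0\in\{\kappa,1\}$, put
\[
G_{r_0}(r)=K\,\E\,\frac{\partial\ell}{\partial r_1}(r_0;r,R_2,\dots,R_K).
\]
On $[-1,1]$, this function lies in $[1/C,C]$, and its first two derivatives are bounded by $C$. Define
\[
a_0=\lambda_\ben\,\E G_1(R_1),\qquad a_1=\E G_\kappa(R_1),\qquad a_2=2\lambda_\al,\qquad a=a_1+a_2 .
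\]
Let $\sG$ be the integral operator with kernel $G(s\cdot s^-)$, where $G=G_\kappa+\lambda_\ben G_1$. Let $\Pi$ be conditional expectation given $s$, and let $\sS=(a_1\Pi+a_2\,\mathrm{Id})/a$.

Bound $\cL(f)$ from below using the attack of Step 1. Then bound the convex function $\ell$ from below by its tangent plane at the similarities of $f^*$. We have $\partial\ell/\partial r_0=-\sum_{j\ge1}\partial\ell/\partial r_j$, and at $f^*$ this depends only on $R_{1:K}$. Taking expectations gives
\begin{equation}\label{eq:lin}
\cL(f)-\cL(f^*)\ge\Lambda(f)-\Lambda(f^*),\qquad
\Lambda(f)=\langle F,\sG F\rangle-a_0\langle F,\Pi F\rangle-a\langle\sT\sS F,\tilde F\rangle .
\end{equation}
Completing the square, with $\|\tilde F\|=1$, we obtain
\begin{equation}\label{eq:square}
\Lambda(f)=\langle F,\sM F\rangle+\frac{a}{2\kappa}\|\sT\sS F-\kappa\tilde F\|^2-\frac{a\kappa}{2},
\qquad
\sM=\sG-a_0\Pi-\frac{a}{2\kappa}\sS\sT^2\sS .
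\end{equation}

Write $L^2(\nu)=H_0\oplus H_1\oplus H_2$, where $H_0$ consists of the constants, $H_1$ of the linear functions of $s$, and $H_2$ is the orthogonal complement. Each of $\sG,\Pi,\sT,\sS$ is self-adjoint and acts as a scalar on $H_0$ and on $H_1$. Each therefore preserves $H_2$.

On $H_0$, the operator $\sG$ equals $a_0+a_1$. On $H_1\oplus H_2$, its norm is at most $C/k$. To see this, expand $G(r)=G(0)+G'(0)r+O(r^2)$. The constant kernel annihilates centered functions, and the kernel $s\cdot s^-$ has operator norm $1/k$. By (F1), the remainder has Hilbert--Schmidt norm at most $C/k$.

\textbf{Step 3: a spectral gap.} We claim that
\begin{equation}\label{eq:gap}
\|\sT\sS g\|^2\le(1-\tfrac32\theta^2)\|g\|^2\le(\kappa^2-\tfrac12\theta^2)\|g\|^2\qquad(g\in H_2).
\end{equation}
The second inequality holds because $\kappa^2\ge1-\theta^2$. For the first, write $g_1=\Pi g$ and $g_2=g-g_1$. Then $\sS g=g_1+\rho g_2$ with $\rho=a_2/a$. Since $a_1\ge1/C$, we have $1-\rho^2\ge2\zeta$ for some $\zeta>0$ that depends only on the hyperparameters. Put $m=\lceil10/\zeta\rceil$, and define the seminorm $N$ by
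\[
N(h)^2=\tfrac1m\big(\|h\|^2-\|\sT^mh\|^2\big).
\]
We have $N(h)^2\le\|h\|^2/m$. Since $1-t^m\le m(1-t)$ on $[0,1]$, the spectral theorem also gives $N(h)^2\le\|h\|^2-\|\sT h\|^2$.

Run the stationary chain for $2m$ steps, and let $\varphi$ be the angle between the initial and final classes. This pair of classes has a rotation-invariant law, and $g_1$ contains only harmonics of degree at least two. By (F3),
\[
\|\sT^mg_1\|^2=\langle g_1,\sT^{2m}g_1\rangle\le\big(1-\tfrac{k-2}{k-1}\E\sin^2\varphi\big)\|g_1\|^2 .
\]
Moreover $\varphi\le2m\theta$ and $\E\cos\varphi=\kappa^{2m}$. Therefore
\[
\E\sin^2\varphi\ge(1+\cos2m\theta)(1-\kappa^{2m})=2m\theta^2\big(1-O(m^2\theta^2)\big).
\]
For large $C_0$, it follows that $N(g_1)^2\ge1.8\,\theta^2\|g_1\|^2$. On the other hand, the triangle and Cauchy--Schwarz inequalities give
\[
N(g_1)^2\le\big(N(\sS g)+\|g_2\|/\sqrt m\big)^2\le1.1\big(N(\sS g)^2+\zeta\|g_2\|^2\big).
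\]
Combining these estimates, and using $\zeta\ge\frac32\theta^2$, we get
\[
\|g\|^2-\|\sT\sS g\|^2\ \ge\ 2\zeta\|g_2\|^2+N(\sS g)^2\ \ge\ \zeta\|g_2\|^2+\tfrac{1.8}{1.1}\theta^2\|g_1\|^2\ \ge\ \tfrac32\theta^2\|g\|^2 .
\]
This proves \eqref{eq:gap}.

\textbf{Step 4: all minimizers.} On $H_1$, the operator $\sM$ equals a scalar $\mu_1=-a_0-a\kappa/2+O(1/k)$. On $H_0$, it equals $a_1-a/(2\kappa)$. Together with \eqref{eq:gap}, this gives
\[
\sM-\mu_1\ge a_0+a_1-\frac{a\sin^2\theta}{2\kappa}-\frac Ck\ \text{ on }H_0,
\qquad
\sM-\mu_1\ge\frac{a\theta^2}{4\kappa}-\frac Ck\ \text{ on }H_2 .
\]
Both lower bounds are positive for large $C_0$. By \eqref{eq:square}, $\Lambda(f)\ge\mu_1-a\kappa/2=\Lambda(f^*)$. By \eqref{eq:lin}, $f^*$ minimizes $\cL$ among encoders of all dimensions, so $\cE(f^*)=0$.

If $f$ is any minimizer, then $\Lambda(f)=\Lambda(f^*)$. This forces every coordinate of $F$ to lie in $H_1$, and it forces $\tilde F=\sT\sS F/\kappa=F$. Hence $F=\tilde F=Os$ almost everywhere for some matrix $O$. Since $F$ takes unit values, $O$ is an isometry.

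\textbf{Step 5: no head is robust.} Since $\nu\ge\eta\nu_1$, Fubini's theorem shows that, for almost every $V$,
\[
f(\kappa s',P_V/\eta)=Os'\quad\text{for $\mu$-almost every }s'.
\]
The marginal law of $V$ is uniform under both components, so this applies to almost every example, regular or not. Fix a head $h$, number the labels, and put $\bar h(s')=h(Os')$. By \eqref{eq:cap}, robust correctness at $x$ requires $\bar h=y$ almost everywhere on the open cap of radius $\theta$ about $s$.

Let $j_0$ be a median of $\bar h$ under $\mu$. Let $D_+$ and $D_-$ be the supports of $\mu$ restricted to $\{\bar h\ge j_0\}$ and to $\{\bar h\le j_0\}$. Each has measure at least $\frac12$. If $y<j_0$, robust correctness forces the open cap to miss $D_+$. If $y>j_0$, it forces the cap to miss $D_-$. By (F2), the robust accuracy is at most $\Pb(y=j_0)+2e^{-k\theta^2/4}$. \qed

\subsection{Parts i) and iii)}

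Let $f_\rob(z,Q)=Qz/\|Qz\|$, defined arbitrarily where $Qz=0$. Let $x$ be regular, so that $f_\rob(x)=s$, and let $x'=(z,Q)\in B(x)$. Since $\|P_Vz-s\|\le\epsilon\le\frac12$, the unit vector $\hat z=P_Vz/\|P_Vz\|$ lies in $V$ at angle at most $\theta$ from $s$. Also $\|\eta Qz-P_Vz\|\le\eta\epsilon\|z\|\le\eta$, and so $\|f_\rob(x')-\hat z\|\le4\eta$. Hence, for every $w$,
\begin{equation}\label{eq:rob}
f_\rob(x')\cdot s\ge\kappa-4\eta,\qquad |w\cdot(f_\rob(x')-s)|\le\theta\|P_Vw\|+4\eta\|w\| .
\end{equation}
Note also that $\eta\sqrt k\le1/\sqrt k\le\theta$.

\textbf{Part i).} Use the head $z\mapsto\sign(u\cdot z)$. By \eqref{eq:rob}, a robust error on a regular example requires $|u\cdot s|\le2\theta\|P_Vu\|$ or $|u\cdot s|\le8\eta$. Given $V$, the class is uniform on the unit circle of $V$, so the first event has probability at most $2\theta$. By (F1), the second has probability at most $8\eta\sqrt k$. Adding $\eta$ for the irregular examples, the robust error is at most $11\theta$.

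\textbf{Part iii).} All examples in a tuple are regular with probability at least $1-(K+2)\eta$. The losses are bounded and Lipschitz in the similarities. So the first inequality in \eqref{eq:rob} gives $\cE(f_\rob)=\cL(f_\rob)-\cL(f^*)\le C\eta$.

Next we bound $J(f_\rob)$. Fix $w\in\R^k$ and $t\in\R$, and put $g=w\cdot f_\rob(x)+t$ and $r=\|w\|/\sqrt k$. Let $\Delta$ be the supremum of the increase of this score over $B(x)$. By \eqref{eq:rob} and $\E\|P_Vw\|^2=2r^2$,
\[
\E\Delta\le\sqrt2\,\theta r+6\eta\|w\|\le8\theta r .
\]
By symmetry and (F1), $\E|g|\ge(1-\eta)\E|w\cdot s|\ge r/4$. By the properties of $\psi$ and Jensen's inequality, the expectation in \eqref{eq:J} is at most
\[
\E\Delta-2\,\E\log\cosh(g/2)\le8\theta r-2\log\cosh(r/8).
\]
Since $\log\cosh z\ge\frac13\min(z,z^2)$ for $z\ge0$, this is at most $C\theta^2$ when $\theta$ is small. Thus $J(f_\rob)\le C\theta^2$.

Now compare the near-minimizer $f$ with $f_\rob$. Since $\eta\le\lambda/k\le\lambda\theta^2$, we get $\cE(f)+\lambda J(f)\le C\lambda\theta^2$. In particular, $J(f)\le C\theta^2$.

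Apply Theorem~\ref{thm:transfer} with $f_0=f^*$ and $y=y_u$. Here $m_{f^*,y_u}(x)=(\E|u\cdot s|)\,u\cdot s$, so $v=\E|u\cdot s|/\sqrt k\ge1/(2k)$. By (F1) and \eqref{eq:transfer}, the robust error is at most
\[
2\gamma+\frac{4k^2e(y_u)^2}{\gamma^2}+\frac{C\theta}{\gamma}.
\]
This also holds trivially for $\gamma>1$. The tasks $y_{u_1},\dots,y_{u_k}$ of an orthonormal basis are balanced and pairwise uncorrelated, so \eqref{eq:bessel} gives $\sum_ie(y_{u_i})^2\le C\lambda\theta^2$. Hence $e(y_u)^2\le C\lambda\theta^2$ for every $u$. Averaging over a uniformly random basis gives $\E_u\,e(y_u)^2\le C\lambda\theta^2/k$. Take $\gamma=\sqrt\theta+(\lambda k^2\theta^2)^{1/3}$ in the first case and $\gamma=\sqrt\theta+(\lambda k\theta^2)^{1/3}$ in the second. \qed

\section{Proof of Theorem~\ref{thm:variants}}

Obtain $\bar s$ from $s$ by flipping each bit independently with probability $\eta$, and let $x=(\iota(s),3\epsilon\bar s)$. For $p<\infty$, take $\iota(s)=\epsilon s/2$. For $p=\infty$, let $\iota(s)$ list the numbers $\frac\epsilon2(\pm s_i\pm s_j\pm s_l)$ for all $i<j<l$ and all signs. Classes at Hamming distance $q$ have images at distance $\epsilon q^{1/p}$ in the first case and $\epsilon\min(q,3)$ in the second. Thus an attack can flip any one bit of $s$ in the first block. Also, images within distance $2\epsilon$ come from classes that differ in at most $C$ bits.

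\textbf{Part i).} Take the signs of the second block and divide by $\sqrt k$. This encoder equals $\bar s/\sqrt k$ on all of $B(x)$, so $J=0$. The head with score $\bar s_i\log\frac{1-\eta}{\eta}$ has the stated norm and loss.

\textbf{Part ii).} Let $f^\circ$ output $\hat s/\sqrt k$, where $\iota(\hat s)$ is nearest to the first block. An attack changes at most $C$ bits of $\hat s$. It therefore changes every similarity, and the alignment penalty, by at most $C/k$. The function $\ell$ is $(2/\tau)$-Lipschitz in the maximum norm. Put $\phi(r)=\log(1+\beta e^{-r/\tau})$. By concavity of the logarithm and $\E e^{s\cdot s^-/(k\tau)}\le e^{1/(2k\tau^2)}$,
\[
\cL'(f^\circ)\le\cL_\ben(f^\circ)+C/k\le\phi(1)+C/k .
\]
For any encoder $f$, write $F=f(x)$ and $\Pi F=\E[F\mid s]$. The mean positive similarity is $\E\|\Pi F\|^2$, and the mean negative similarity is $\|\E F\|^2\ge0$. By Jensen's inequality, $\cL'(f)\ge\cL_\ben(f)\ge\phi(\E\|\Pi F\|^2)$. Since $\phi'\le-1/C$ on $[0,1]$, every $1/k$-minimizer satisfies
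\begin{equation}\label{eq:resid}
\E\|F-\Pi F\|^2=1-\E\|\Pi F\|^2\le C/k .
\end{equation}

For task $i$, let $x'$ be obtained by flipping $s_i$ in the first block with probability $\frac12$, and put $z_i=\E[s_if(x')]$. Let $\rho_i=(1-\eta)/\eta$ if $\bar s_i\ne s_i$, and $\rho_i=\eta/(1-\eta)$ otherwise. This is the likelihood ratio of the flipped law to the clean law, so a change of variables gives
\[
z_i=\E[\chi_iF],\qquad\chi_i=s_i(1-\rho_i)/2 .
\]
Given $s$, the $\chi_i$ are independent and centered, and $\E\chi_i^2\le1/(4\eta)$. By Bessel's inequality and \eqref{eq:resid}, $\sum_i\|z_i\|^2\le C/(\eta k)$. Hence $\frac1k\sum_i\|z_i\|\le C/(k\sqrt\eta)$.

Finally, $\log(1+e^{-r})\ge\log2-r/2$ and $\E s_i=0$. So every head with $\|w\|\le A$ has robust logistic loss at least $\log2-A\|z_i\|/2$ on task $i$. Averaging over $i$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:local}}

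Put $\gamma=\delta^{-1/2}$, $\rho=\delta/(8\gamma)$ and $q=\delta\rho^2/4$. By (F1) and a union bound, for large $d$ there are $L=\lceil e^{d\rho^4/32}\rceil$ unit vectors $u_1,\dots,u_L$ with $|u_i\cdot u_j|\le\rho^2/2$ for $i\ne j$. Let $U_j$ be the reflection in $u_j^\perp$.

Let $D\subseteq\{1,\dots,L\}$ contain each index independently with probability $q$, independently of $s$. Encode $D$ by an integer $n(D)$, and set
\[
x=(Rs,\ 3\epsilon\,n(D),\ 0)\in\R^d\times\R\times\R .
\]
The set $D$ can be read by rounding from any point of $B(x)$. Let $z$ be the normalized first block of such a point. Choose $R$ so large that always $\|z-s\|\le\delta/(4\sqrt d)$.

Split $(0,\epsilon]$ into $L$ intervals. The encoder $f_0$ outputs $U_iz$ if the last coordinate lies in the $i$th interval, $i\in D$, and $|u_i\cdot z|\le\gamma/\sqrt d$. Otherwise it outputs $z$. The encoder $f_j$ follows the same rule with $D\cup\{j\}$ in place of $D$.

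\textbf{Part i).} Fix a unit vector $w$, and suppose that $r$ indices satisfy $|w\cdot u_i|>\rho$. A suitably signed sum of these $u_i$ has squared norm at least $r^2\rho^2$ and at most $r+r^2\rho^2/2$. Hence $r\le2/\rho^2$. With probability at least $1-\delta/2$, the set $D$ contains none of these indices. In that case,
\[
\sqrt d\,|w\cdot(f_0(x')-s)|\le2\gamma\rho+\delta/4=\delta/2\qquad\text{for all }x'\in B(x).
\]
By (F1), such a move reaches a given threshold with probability at most $\delta/2$. This proves the claims on $\flip(f_0)$ and on halfspace tasks. Theorem~\ref{thm:heads} then gives $J(f_0)\le\delta$.

\textbf{Part ii).} By Chebyshev's inequality, the slab $|u_j\cdot s|\le\gamma/\sqrt d$ has measure at least $1-\delta$. For $s$ in the slab, both $s$ and $U_js$ are attainable features under $f_j$. A head $h$ is therefore robustly correct for $y_{u_j}$ only if $h(s)=h(U_js)=\sign(u_j\cdot s)$. Outside a null set, this holds for at most one of $s$ and $U_js$. So the robust error is at least $(1-\delta)/2$.

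By (F1), with probability at least $\frac12-\delta\ge\frac14$ the class lies in the slab and satisfies $|u_j\cdot s|\ge1/(2\sqrt d)$. Inequality \eqref{eq:sens} with $W=u_j^\top$ and $v=1/\sqrt d$ then gives $\frac14\le12\sqrt{J(f_j)}$.

\textbf{Part iii).} The view under $f_0$ is a function of $(s,D)$. The view under $f_j$ is the same function of $(s,D\cup\{j\})$, and $D\cup\{j\}$ has the law of $D$ conditioned on $j\in D$. After integrating out the classes, there is a function $\Phi(D_1,\dots,D_b)\in[-1,1]$ such that
\[
\Psi(f_0)=\E\Phi,\qquad\Psi(f_j)=\E[\Phi Z_j],\qquad Z_j=q^{-b}\,\mathbf 1\{j\in D_1\cap\dots\cap D_b\}.
\]
The variables $Z_j-1$ are independent and centered, with variance at most $q^{-b}$. By Bessel's inequality,
\[
\sum_{j=1}^L\big(\Psi(f_j)-\Psi(f_0)\big)^2\le q^{-b}.
\]
Sum this over the family. For some $j$, all the squared differences are then at most $e^{\alpha d}q^{-\alpha d}/L$. This is at most $e^{-2\alpha d}$ when $\alpha=\rho^4/\big(32(3+\log(1/q))\big)$. \qed

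\end{document}
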